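# Scheduling Coflows with Arbitrary Precedence Constraints in Identical Parallel Networks: An $O((\log\log n)^3)$-Approximation under Random Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the total weighted completion time of coflows with precedence constraints on $m$ identical network cores. The published approximation ratios for arbitrary precedence graphs grow linearly with the depth $\chi$ of the graph. We show that this dependence disappears when senders and receivers are placed on the $N$ servers independently and uniformly at random. For every precedence graph and all flow sizes, weights and release times, a randomized polynomial-time algorithm has expected approximation ratio $O((\log\log n)^3)$ for flow-level scheduling. Here $n$ counts the servers, coflows, flows and endpoints, and the comparison is with an optimal schedule that knows the placement. If each endpoint independently lands on each server with probability at most $\phi/N$, the ratio is $O(\phi\log^3(\phi\log n))$. The same bounds hold for multi-stage jobs and, with an extra factor $m$, for coflow-level scheduling. The standard linear program cannot give this result, since its gap under uniform placement is $\Omega(\log N/\log\log N)$. Under the Bazzi–Norouzi-Fard hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no constant expected ratio is possible, even for uniform placement.

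## 1 Introduction

A data-parallel job alternates between computation and communication. The flows of one communication stage form a *coflow* [7], and the next stage cannot start until the last of them has arrived. Large data centers carry this traffic on several network cores in parallel [13]. The scheduler must therefore share these cores among coflows whose dependencies form a directed acyclic graph (DAG).

Chen [5, 6] gave $O(\chi)$-approximations for this problem, where $\chi$ is the number of coflows on a longest path. The primal-dual algorithm of [6] attains this ratio when workloads and weights are monotone along the DAG. The experiments in [6] drop the monotonicity assumptions, draw the ports of each coflow at random, and observe ratios well below the proved bounds. This raises the question of what can be guaranteed for general instances when only the placement is random.

We answer this question for independent placement of endpoints. An adversary chooses the DAG, the flows, the weights and the release times, and only the servers are random. The resulting guarantee has no factor of $\chi$. Table 1 lists the results.

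**Table 1: Theoretical results for independent uniform placement.**

| Problem | Earlier ratio (any placement) | Expected ratio | |
|---|---|---|---|
| flow-level scheduling | $O(\chi)$ [5] | $O((\log\log n)^3)$ | Thm 4.8 |
| coflow-level scheduling | $O(m\chi)$ [5] | $O(m(\log\log n)^3)$ | Thm 5.1 |
| multi-stage jobs, flow-level | $O(\chi)$ [5, 6] | $O((\log\log n)^3)$ | Thm 5.2 |

Random placement balances the total load, but it still creates short-lived collisions at the servers. Some DAGs absorb these collisions, while others turn them into a slowdown of $\Omega(\log N/\log\log N)$ in every schedule. A doubly logarithmic ratio therefore requires a lower bound that identifies the delays an offline optimum cannot avoid.

### 1.1 Related Work

Without precedence constraints, Qiu et al. [18] gave the first constant ratio on one core. Ahmadi et al. [1] and Shafiee and Ghaderi [20] obtained 5 with release times and 4 without them. Rohwedder and Schnaars [19] improved the latter to 3.415.

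For multi-stage jobs, Tian et al. [23] obtained $O(N)$. Shafiee and Ghaderi [21] obtained $O(\mu\log N/\log\log N)$ for jobs with at most $\mu$ coflows. The results of Chen [5, 6] are the closest predecessors of this paper.

Makespan minimization for coflows of one indivisible data unit contains the unit-length unique-machine precedence scheduling problem of Davies et al. [8]. Guruswami, Ren and Tang [11] showed that this problem has no $(\log n)^{c}$-approximation for some $c>0$, unless NP has quasi-polynomial algorithms. Some assumption on the instance is thus needed for a doubly logarithmic ratio.

Karp and Zhang [15] and Chakrabarti [4] analyzed the random allocation of dependent tasks to processors. They compare the makespan with the total work and the critical path. By Theorem 6.2, these lower bounds are too weak for our purpose. Our parameter $\phi$ follows smoothed analysis [22] in the form used by Beier and Vöcking [3].

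We use several known tools: Graham's list scheduling argument [10], interval-indexed linear programs [12], threshold rounding of a trade-off between time and work [17], and the least-loaded-core rule of [5, 6]. The union bound over short descriptions in Section 4 is in the spirit of the fingerprint method of Kleitman and Winston [16].

### 1.2 Our Contributions

All results assume that endpoints are placed independently.

- If each endpoint lands on each server with probability at most $\phi/N$, we obtain expected ratio $O(\phi\log^3(\phi\log n))$ for flow-level scheduling and for multi-stage jobs. For coflow-level scheduling we obtain $m$ times this ratio.
- We introduce a planning problem that does not involve the placement. With high probability, its optimum is at most $O(\log(\phi\log n))$ times the offline optimum (Theorem 4.7). This is the main technical result.
- For uniform placement on one core, the flow-level linear program of [5, 6] has gap $\Omega(\log N/\log\log N)$ (Theorem 6.2).
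- In the same setting, a constant expected ratio is impossible under the hypothesis of Bazzi and Norouzi-Fard [2], unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6.3).

### 1.3 Organization

Section 2 defines the model. Section 3 presents the flow-level algorithm and bounds its cost. Section 4 proves the lower bound and the approximation ratio. Section 5 treats coflow-level scheduling and multi-stage jobs. Section 6 proves the negative results, and Section 7 concludes.

## 2 Notation and Preliminaries

The network has $m$ identical $N\times N$ non-blocking switches, called cores. A flow from server $i$ to server $j$ is assigned to one core. While it is transmitted, at rate 1, it occupies input port $i$ and output port $j$ of that core. In *flow-level* scheduling each flow may use its own core. In *coflow-level* scheduling all flows of a coflow use the same core. Preemption is allowed. Our schedules preempt only at integer times, and our lower bounds allow preemption at any time.

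A *template* consists of a DAG on a set $\mathcal K$ of coflows and the following data for each coflow $k$:

- a weight $w_k\ge0$ and an integer release time $r_k\ge 0$;
- a bipartite graph between its senders and receivers, called *endpoints*, whose edges are flows of positive integer size.

Each endpoint belongs to one coflow and has at least one flow. Some weight is positive. A coflow may start once it is released and its predecessors are complete. A coflow with a predecessor may have no flows, in which case it completes as soon as it may start. The objective is $\sum_k w_kC_k$, where $C_k$ is the completion time of $k$.

A *placement* maps endpoints to servers. For an integer $1\le\phi\le N$, a random placement is *$\phi$-smooth* if the endpoints are placed independently and each lands on each server with probability at most $\phi/N$. The distributions may differ between endpoints, and $\phi=1$ is uniform placement. Flows that land on the same pair of servers remain separate flows. The algorithm receives the template, $\phi$ and the placement. We write $ALG$ for its cost and $OPT$ for the optimal flow-level cost under the realized placement.

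Logarithms are to base 2. Table 2 lists the parameters.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $n$ | The total number of servers, coflows, flows and endpoints. |
| $\Lambda$ | The least power of two that is at least $\phi\log n$. |
| $\kappa_0$ | The least power of two that is at least $4\log\Lambda$. |
| class $\kappa$ | Either $\kappa_0$ or a power of two in $(\kappa_0,\frac14\log N]$. The largest class is $\kappa_{\max}$. |
| $c_\kappa$ | $N$ if $\kappa=\kappa_0$, and $N2^{-\kappa}$ otherwise. |
| $\delta_k$ | The largest flow size of coflow $k$, or 0 if it has no flows. |
| $\underline C_k$ | The maximum of $r_{k_1}+\delta_{k_1}+\dots+\delta_{k_a}$ over paths $k_1,\dots,k_a=k$. |

Every schedule has $C_k\ge\underline C_k\ge1$.

**Observation 2.1.** *Sending the flows one at a time on one core, in a topological order of nondecreasing $\underline C_k$, gives $C_k\le(n+1)\underline C_k$.*

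We may therefore assume that $n$ exceeds a large absolute constant. We use the following facts freely:
$$2^\Lambda\ge n,\qquad 2^{\kappa_0}\ge\Lambda^4,\qquad 64\kappa_0\le\Lambda,\qquad \tfrac18\log N\le\kappa_{\max}\le\Lambda,\qquad c_\kappa\ge\phi .$$
There are at most $\kappa_0$ classes.

We represent the template by *tasks*.

- Each endpoint is a task on that endpoint's server. Its size $s_v$ is its total flow size divided by $m$, rounded up to a power of two (negative exponents are allowed).
- Each coflow $k$ has one further task, its *marker*, whose size is the largest power of two not exceeding $1/|\mathcal K|$. We place the markers independently and uniformly, and regard this as part of the placement.

The endpoint tasks of $k$ precede its marker, which precedes all tasks of the successors of $k$. Write $\prec$ for the resulting strict partial order. A *chain* is a totally ordered set of tasks. The marker of $k$ has weight $w_v=w_k$, and the other tasks have weight 0. For a task $v$ of coflow $k$, let $e_v$ be the larger of $\underline C_k$ and the maximum total size of a chain ending at $v$.

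In a *task schedule*, each server divides one unit of capacity among its tasks, and a task is processed only after all its ancestors are complete. The completion times $t_v$ satisfy $t_v\ge t_u+s_v$ whenever $u\prec v$.

**Lemma 2.2.** *Every placement has a task schedule with $\sum_vw_v\max\{t_v,e_v\}\le5\,OPT$.*

*Proof.* Follow an optimal flow-level schedule, processing each endpoint task at $1/(2m)$ times the rate at which that endpoint transfers data. Each server works at rate at most 1, and each endpoint task receives at least a quarter of its size. Slow this schedule down by a factor of 4.

At each time $4C_k$, pause all servers and process the marker of $k$, breaking ties topologically. The pauses total at most 1, so this marker completes by $4C_k+1\le5C_k$. Finally, $e_v\le\max\{C_k,t_v\}$. ∎

**Lemma 2.3.** *Let $q\ge2$ and $2q\phi\le r\le N/(2\phi)$. Under a $\phi$-smooth placement of $r$ tasks, the probability that every server receives fewer than $q$ of them is at most $\exp(-N(r/(2qN))^q)$.*

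*Proof.* Let $x_i\le1/2$ be the expected number of these tasks on server $i$. Summed over ordered $q$-tuples of distinct tasks, the probability that the whole tuple lands on $i$ is at least $(x_i-q\phi/N)_+^q$. The remaining tasks avoid $i$ with probability at least $1/2$. Since $2\,q!\le q^q$, server $i$ receives at least $q$ tasks with probability
$$p_i\ge (x_i-q\phi/N)_+^q/q^q .$$
We have $\sum_i(x_i-q\phi/N)\ge r/2$, so convexity gives $\sum_ip_i\ge N(r/(2qN))^q$. Bin occupancies of independent, not necessarily identically distributed, balls are negatively associated [9]. The required probability is therefore at most $\prod_i(1-p_i)$. ∎

## 3 Approximation Algorithm for the Flow-level Scheduling Problem

The algorithm first gives each task a *group*, which determines when it is admitted, and a *class*. Higher classes admit fewer tasks at a time and so have shorter queues. These choices ignore the placement. A simulation on the actual placement then gives each coflow a time window, and list scheduling transmits the flows within stretched copies of these windows.

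A *$\beta$-plan* assigns an integer group $g(v)\ge0$ and a class $\kappa(v)$ to every task, such that $2^{g(v)}\ge e_v$, $g(u)\le g(v)$ for $u\prec v$, and
$$\sum_{v:\,g(v)\le g}\frac{s_v}{c_{\kappa(v)}}\le\beta\,2^g\qquad\text{for all }g\ge0. \tag{1}$$
Let the $\xi_u$ be independent nonnegative integer variables with $\Pr[\xi_u\ge x]=2^{-x}$ for $x=0,1,\dots$. The *cost* of the plan is
$$\Phi=\sum_vw_v\left(2^{g(v)}+\lambda_v\right),\qquad \lambda_v=\mathbb E\max_{P}\sum_{u\in P}\frac{s_u\xi_u}{\kappa(u)},$$
where $P$ ranges over chains ending at $v$. Let $\Phi^*$ be the minimum cost of a 2-plan. It does not depend on the placement.

Let $g_{\max}$ be the least integer with $2^{g_{\max}}\ge\max_ve_v+\sum_vs_v$. Larger groups can be lowered to $g_{\max}$, so they are not needed. Draw $M=n\Lambda^3$ independent copies $\xi^1,\dots,\xi^M$ of the vector $(\min\{\xi_u,\Lambda\})_u$. The following linear program has a variable $z_{v,g,\kappa}\ge0$ for each task $v$, class $\kappa$ and group $g\le g_{\max}$ with $2^g\ge e_v$. We put $L^a_\bot=0$.

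$$\begin{aligned}
\min\ &\sum_vw_v\Big(\sum_{g,\kappa}2^gz_{v,g,\kappa}+\frac1M\sum_{a=1}^ML^a_v\Big)\\
\text{s.t. }&\sum_{g,\kappa}z_{v,g,\kappa}=1&&\forall v\\
&\sum_{g'\le g,\ \kappa}z_{u,g',\kappa}\ge\sum_{g'\le g,\ \kappa}z_{v,g',\kappa}&&\forall u\prec v,\ \forall g\\
&\sum_v\sum_{g'\le g,\ \kappa}\frac{s_v}{c_\kappa}z_{v,g',\kappa}\le2\cdot2^g&&\forall g\\
&L_v^a\ge L_u^a+s_v\xi^a_v\sum_{g,\kappa}\frac{z_{v,g,\kappa}}{\kappa}&&\forall a,\ \forall v,\ \forall u\prec v\text{ and }u=\bot
\end{aligned}\tag{2}$$

**Algorithm 1: Computing Windows**

1. Solve (2). Let $g(v)$ be the least $g$ such that $v$ has $z$-mass at least $1/2$ in groups at most $g$. Let $\kappa(v)$ be a median class of that mass.
2. Put $A=32\phi\kappa_0$. Give class $\kappa$ a pool of $\lfloor c_\kappa/\phi\rfloor$ tokens. Give each server a separate simulated FIFO queue for each pair (class, size).
3. Task $v$ is *ready* once the time is at least $A2^{g(v)}$ and its ancestors have finished. For the marker of $k$, they must have finished at least $\delta_k$ time earlier.
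4. Whenever a ready task $v$ has a free token of its class, *launch* it. It holds the token for time $\kappa_0s_v$ and joins queue $(\kappa(v),s_v)$ of its server. Simultaneous launches follow a fixed order.
5. The service time of $v$ is $s_v$ if $\kappa(v)=\kappa_0$, and $\kappa_0s_v$ otherwise. If $v$ waits $\omega_v$ for service, it *finishes* at time $F_v=(\text{launch time})+\omega_v+\kappa_0s_v$.
6. The window $[a_k,b_k]$ of coflow $k$ runs from the first launch of one of its tasks to the finish of its marker.

The simulation first looks at the server of a task when it launches that task. Given the history, the task therefore lands on each server with probability at most $\phi/N$.

The windows satisfy
$$a_k\ge r_k,\qquad b_k-a_k\ge\delta_k,\qquad a_k\ge b_{k'}\ \text{ if $k'$ precedes $k$}. \tag{3}$$
For $\Gamma\ge1$, call the windows *$\Gamma$-light* if, for every interval $I$, the coflows with windows inside $I$ send at most $\Gamma m|I|$ data from each server and at most $\Gamma m|I|$ data to each server. The least such $\Gamma$ is found by checking the intervals between window endpoints.

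**Algorithm 2: Window-Driven List Scheduling**

1. Compute $\Gamma$. Order the flows by nondecreasing right endpoint of their window.
2. Consider each flow in this order, and let its window be $[a,b]$. Its *rivals* are the earlier flows with the same source server or the same destination server whose windows lie in $[2a-b,b]$. Assign it to a core on which its rivals have least total size.
3. The flows of $k$ become eligible at time $\lceil12\Gamma a_k\rceil$. At every moment, each core scans its eligible unfinished flows in order and transmits each flow whose two ports are still free.

The final output is the better of this schedule and that of Observation 2.1. All steps take polynomial time.

### 3.1 Analysis

**Lemma 3.1.** *Step 1 of Algorithm 1 produces an 8-plan of expected cost $O(\Phi^*)$.*

*Proof.* The second constraint of (2) makes the groups monotone. Task $v$ has mass at least $1/2$ in groups at least $g(v)$, so $2^{g(v)}\le2\sum_{g,\kappa}2^gz_{v,g,\kappa}$.

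Within groups at most $g(v)$, it has mass at least $1/4$ in classes at least $\kappa(v)$, and mass at least $1/4$ in classes at most $\kappa(v)$. Since $c_\kappa$ decreases with $\kappa$,
$$\frac1{c_{\kappa(v)}}\le4\sum_{g\le g(v),\ \kappa}\frac{z_{v,g,\kappa}}{c_\kappa},\qquad\frac1{\kappa(v)}\le4\sum_{g,\kappa}\frac{z_{v,g,\kappa}}\kappa .$$
We thus obtain an 8-plan. Its cost evaluated on the samples is at most 4 times that of an optimal 2-plan.

Put $D=\sum_vw_ve_v\le\Phi^*$. Truncating $\xi$ changes $\sum_vw_v\lambda_v$ by at most $n2^{-\Lambda}D\le D$. For each of the at most $\Lambda^n$ class assignments, one sample of this sum lies in $[0,\Lambda D]$. By Hoeffding's inequality, the expected maximum sampling error over all assignments is at most $\Lambda D\sqrt{\ln(2\Lambda^n)/(2M)}\le D$. ∎

**Lemma 3.2.** *If the windows satisfy (3) and are $\Gamma$-light, Algorithm 2 produces a feasible schedule with $C_k\le12\Gamma b_k$.*

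*Proof.* We show by induction along the order that a flow with window $[a,b]$ completes by time $12\Gamma(a+b)/2$. Put $L=b-a\ge1$.

Suppose an earlier flow with window $[a',b']$ blocks it. By induction $(a'+b')/2>a$. Since $b'\le b$, we get $a'>2a-b$, so the blocking flow is a rival. The rivals have total size at most $2\Gamma m\cdot2L$, of which at most $4\Gamma L$ is on the chosen core. The flow therefore completes by
$$12\Gamma a+1+4\Gamma L+L\le12\Gamma a+6\Gamma L .$$
Feasibility follows from (3). ∎

Fix the 8-plan. For a pair $(\kappa,s)$, divide time into half-open slots of length $\theta=\kappa_0s$. Call a slot *busy* if a task of this pair is launched in it. Let $B_{i,a}$ be the backlog of server $i$'s queue at the start of the $a$-th busy slot, and let $B'_{i,a}$ be the service time that joins it during that slot. Define
$$Y_{i,a}=2^{\kappa(B_{i,a}+B'_{i,a})/\theta},$$
with $Y_{i,a}=0$ if there is no $a$-th busy slot.

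**Lemma 3.3.** $\mathbb E\,Y_{i,a}\le11$.

*Proof.* Tokens are held for time $\theta$, so a slot has at most $c_\kappa/\phi$ launches of this pair. Each arrival at $i$ multiplies $2^{\kappa B'_{i,a}/\theta}$ by 2 if $\kappa=\kappa_0$, and by $2^\kappa$ otherwise. Each launch thus multiplies its conditional expectation by at most $1+\phi/c_\kappa$. Given the history before the slot's first launch, its expectation is at most $e$.

Let $X_a=2^{\kappa B_{i,a}/\theta}$, or 0 if the slot does not exist. Since $B_{i,a+1}\le(B_{i,a}-\theta)_++B'_{i,a}$,
$$\mathbb EX_{a+1}\le e\,(1+2^{-\kappa}\,\mathbb EX_a).$$
As $X_1\le1$ and $\kappa\ge4$, induction gives $\mathbb EX_a\le4$. Hence $\mathbb EY_{i,a}\le4e<11$. ∎

Let $\mathcal G$ be the event that $Y_{i,a}\le n^7$ for all servers, pairs and slots. At most $n^3$ of these variables can be nonzero, so $\Pr[\neg\mathcal G]\le11n^{-4}$.

**Lemma 3.4.** *We always have $F_v=O(n\kappa_0)2^{g(v)}$. Moreover, $\mathbb E[F_v\mathbf 1_{\mathcal G}]=O(\phi\kappa_0)(2^{g(v)}+\lambda_v)$.*

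*Proof.* Put $T=2^{g(v)}$. Tasks launched by time $F_v$ have groups $g$ with $A2^g\le F_v$. By (1), the time before $F_v$ during which some class has no free token is at most $2\phi\kappa_0\cdot8F_v/A=F_v/2$.

Trace back from $v$ to the ancestor that determined its ready time, and repeat until reaching a task $u$ that became ready at time $A2^{g(u)}$. On the resulting chain, the sizes total at most $e_v\le T$, and so do the lags $\delta_k$. A ready task remains unlaunched only while its class has no free token. Hence
$$F_v\le AT+F_v/2+T+\kappa_0T+\max_P\sum_{u\in P}\omega_u,$$
where $P$ ranges over chains ending at $v$. Therefore
$$F_v\le3AT+2\max_P\sum_{u\in P}\omega_u. \tag{4}$$
The first claim follows from $\omega_u\le n\kappa_0s_u$. On $\mathcal G$ we have $\omega_u\le7\Lambda s_u$, and so $F_v\le\tau:=\Lambda^2T$.

Suppose $u$ is launched in the $a$-th busy slot of its pair $(\kappa,s)$, and put $Z_{\kappa,s,a}=\frac1N\sum_iY_{i,a}$. Let $\mu_u$ be the expectation of $2^{\kappa\omega_u/\theta}$ given the history just before the server of $u$ is examined. Then $\mu_u\le\phi Z_{\kappa,s,a}$. By Markov's inequality, $2^{\kappa\omega_u/\theta}\ge2^x\mu_u$ with conditional probability at most $2^{-x}$.

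We can thus couple the launch with a variable $\xi_u$ that has the geometric law above, given the history and all earlier $\xi$'s, and satisfies
$$\kappa\omega_u/\theta\le\xi_u+1+\log\mu_u .$$
Each task is launched exactly once and is selected before its $\xi$ is drawn, so the $\xi_u$ are independent. Using $\log y\le\kappa_0+2^{-\kappa_0}y$ and $\kappa\ge\kappa_0$, we get
$$\omega_u\le\kappa_0\frac{s_u\xi_u}{\kappa(u)}+2\kappa_0s_u+2^{-\kappa_0}\phi\,s_uZ_{\kappa,s,a}.$$

The first two terms contribute at most $\kappa_0\lambda_v+2\kappa_0T$ to the expected maximum in (4). For the third, tasks of one pair on a chain are launched in distinct slots. On $\mathcal G$ these are among the first $\min\{n,\tau/s\}$ busy slots. Summing over all such slots and applying Lemma 3.3, the expected contribution on $\mathcal G$ is at most
$$11\cdot2^{-\kappa_0}\phi\kappa_0\sum_{s\le T}\min\{ns,\tau\}\le11\Lambda^{-4}\phi\kappa_0(\log n+3)\Lambda^2T=O(T).\qquad∎$$

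**Lemma 3.5.** *We always have $\Gamma\le n$. With probability at least $1-n^{-4}$, $\Gamma=O(\kappa_0)$.*

*Proof.* It suffices to bound the total size of the tasks on a server $i$ that are launched and finished within an interval $I$. Each has size at most $|I|$, which gives the first claim.

For the second, we may assume that $I$ starts at a launch and that its length $S$ is a power of two, losing a factor of 2. We split the sizes into three ranges.

- Tasks of size at most $S/n$ contribute at most $S$.
- There are at most $\kappa_0$ sizes in $(S/\Lambda,S]$. For each, the queue of class $\kappa_0$ serves total size at most $S$ during $I$, and every other queue serves at most $S/\kappa_0$. These sizes contribute at most $2\kappa_0S$.
- Tasks launched in $I$ with sizes in $(S/n,S/\Lambda]$ hold their tokens within an interval of length $2S$. There are at most $2N/\phi$ tokens, so these tasks have total size at most $4SN/(\phi\kappa_0)\le SN/\phi$ over all servers.

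Let $X$ be the total size from the third range that lands on $i$. Conditioning on one launch at a time gives $\mathbb Ee^{\Lambda X/S}\le e^{(e-1)\Lambda}$. Hence $\Pr[X>12S]\le n^{-10}$.

There are at most $n$ servers and $n$ choices for the index of the first launch. The third range contains a task size for at most $n^2$ values of $S$. A union bound completes the proof. ∎

**Theorem 3.6.** *Under a $\phi$-smooth placement, $\mathbb E[ALG]=O(\phi\kappa_0^2)\,\Phi^*$.*

*Proof.* By Lemma 3.2, $ALG\le12\Gamma\sum_vw_vF_v$. Lemmas 3.4 and 3.5 give
$$\mathbb E[\Gamma F_v]\le O(\kappa_0)\,\mathbb E[F_v\mathbf 1_{\mathcal G}]+12n^{-4}\cdot O(n^2\kappa_0)2^{g(v)}=O(\phi\kappa_0^2)(2^{g(v)}+\lambda_v).$$
The plan is independent of the placement, so Lemma 3.1 finishes the proof. ∎

## 4 A Lower Bound on the Optimal Cost

We now show that, for almost every placement, any task schedule can be turned into a plan of comparable cost. The difficulty is that the schedule may depend on the whole placement.

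The proof has two parts. First, the completion times of a few tasks cannot confine many tasks to short windows, because the confined tasks would collide. Confined tasks are therefore rare and can be given high classes. Second, the remaining tasks have enough slack around them to pay for the delays $\xi$.

A *level* is a power of two $\ell$ with $64\kappa_0\le\ell\le\Lambda$. There are at most $\kappa_0$ levels. Consider a tuple $(T,s,\kappa,\ell)$, where $T\ge1$ is a power of two, $s\in[T/n,T]$ is a task size, $\kappa<\kappa_{\max}$ is a class, and $\ell\ge64\kappa$ is a level. Put
$$\eta=\frac{\ell}{64\kappa},\qquad f=\Lambda^62^{-\ell}\,\frac{NT}s .$$

A *fingerprint* for this tuple is a set of at most $f$ tasks, each with an integer label in $[0,T/s]$. For a task $x$ of size $s$, let $a(x)$ be the largest label of an ancestor of $x$ in the fingerprint, or 0 if there is none. The fingerprint *confines* $x$ if it contains a descendant of $x$ with label at most $a(x)+3\eta$. These notions do not involve the placement.

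A placement *overloads* the fingerprint if some server has $5\eta$ confined tasks with the same value $a(x)$. It is *typical* if, for every tuple, it overloads every fingerprint whose confined tasks have total size greater than $2^{-3\kappa}NT$.

**Lemma 4.1.** *A $\phi$-smooth placement is typical with probability at least $1-1/n$.*

*Proof.* Fix a tuple. We may assume $f\ge1$, since otherwise nothing is confined. Put $\rho=2^{-3\kappa}$, $r=\lfloor\rho N/4\rfloor$ and $q=5\eta\le\Lambda$.

Since $\kappa<\kappa_{\max}$, we have $N\ge2^{8\kappa}$. Together with $2^\kappa\ge\Lambda^4$, this gives $2q\phi\le r\le N/(2\phi)$ and $r/(2qN)\ge2^{-4\kappa}$.

Fix a fingerprint that confines more than $\rho NT/s$ tasks. There are at most $2T/s$ values of $a(x)$. We can therefore form $T/s$ disjoint batches of $r$ confined tasks, each with a common value of $a(x)$. The batches are placed independently. By Lemma 2.3 and $4\kappa q\le\ell/3$, the fingerprint is not overloaded with probability at most
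$$\exp(-2^{-\ell/3}NT/s)=\exp(-f\,2^{2\ell/3}\Lambda^{-6})\le\exp(-f\Lambda^2).$$
There are at most $n^{3f}$ fingerprints for the tuple and at most $2n\Lambda^3$ tuples. The failure probability is at most $2n\Lambda^3e^{-\Lambda^2/2}\le1/n$. ∎

From now on, fix a typical placement and a task schedule with completion times $t_v$. Let $g(v)$ be the least integer with $2^{g(v)}\ge\max\{t_v,e_v\}$. These groups are monotone along $\prec$. For a power of two $T\ge1$, let $U_T=\{v:2^{g(v)}\le T\}$. This set is closed under taking ancestors and has total size at most $NT$.

We use the following *hitting fact*. If each of at most $2n$ sets carries at least an $\alpha$ fraction of the mass of a ground set, then some set of at most $2\Lambda/\alpha$ elements meets all of them. Indeed, $\lfloor2\Lambda/\alpha\rfloor$ samples drawn in proportion to mass succeed with positive probability.

Fix $T$. A *scale* is a power of two $\sigma\in[T/(n\Lambda),T]$. There are at most $2\Lambda$ scales. Let $V_\sigma$ be the set of tasks in $U_T$ of size at least $\sigma$, so that $|V_\sigma|\le NT/\sigma$. For $v\in U_T$, let $\mathrm{Anc}_\sigma(v)$ be its set of ancestors in $V_\sigma$. For each scale $\sigma$ and level $\ell$ we choose two kinds of *pins*.

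- **Backward pins.** The *recent* ancestors of $v$ are the $2^\ell$ members of $\mathrm{Anc}_\sigma(v)$ that complete last, or all members if there are fewer. By the hitting fact, choose at most $2\Lambda2^{-\ell}|V_\sigma|$ pins that meet every such set of size $2^\ell$.
- **Forward pins.** Scan $U_T$ in order of completion. A member of $\mathrm{Anc}_\sigma(v)$ is *new* for $v$ if it is not an ancestor of an earlier forward pin for this scale and level. Make $v$ a pin if it has more than $2^\ell$ new ancestors. This creates at most $2^{-\ell}|V_\sigma|$ pins.

Each of these pins has *mass* $\sigma$. Pins of different scales or kinds count as distinct, even at the same task. Let $\mathrm{List}_{\sigma,\ell}(v)$ consist of the recent ancestors of $v$ and, if $v$ is not a forward pin, its new ancestors.

**Observation 4.2.** *The construction has the following properties.*

1. *The pins of level $\ell$ have total mass at most $\Lambda^32^{-\ell}NT$.*
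2. *$|\mathrm{List}_{\sigma,\ell}(v)|\le2^{\ell+1}$, and $\mathrm{List}_{\sigma,\Lambda}(v)=\mathrm{Anc}_\sigma(v)$.*
3. *If $x\in\mathrm{Anc}_\sigma(v)\setminus\mathrm{List}_{\sigma,\ell}(v)$, then at scale $\sigma$ and level $\ell$ there are a backward pin $p\prec v$ with $t_x\le t_p<t_v$ and a forward pin $p'\succ x$ with $t_x<t_{p'}\le t_v$.*

Let $x\in U_T$ have size at least $T/n$, and let $\kappa<\kappa_{\max}$ be a class. Put $\sigma=s_x/\kappa$. We call $x$ *$(T,\kappa)$-pinned* if, for some level $\ell\ge64\kappa$, both of the following hold.

- **(R)** The level-$\ell$ pins $p\succ x$ with $t_p\le t_x+\sigma\ell/64$ have mass at least $\sigma$.
- **(L)** Either $t_x\le\sigma\ell/64$, or the level-$\ell$ pins $p\prec x$ with $t_p\ge t_x-\sigma\ell/64$ have mass at least $\sigma$.

Pins of all scales count in both conditions.

**Lemma 4.3.** *The $(T,\kappa)$-pinned tasks have total size at most $2\Lambda^22^{-3\kappa}NT$.*

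*Proof.* Fix a size $s$ and a level $\ell$, and consider the tasks of size $s$ that are pinned at level $\ell$. Conditions (R) and (L) name at most $2n$ sets of pins, each of mass at least $s/\kappa$. By the hitting fact and Observation 4.2(1), some set of at most $2\Lambda^4\kappa2^{-\ell}NT/s\le f$ pins meets all of them. Label each chosen pin $p$ with $\lfloor t_p/s\rfloor$. This is a fingerprint.

Here $\sigma\ell/64=\eta s$. Each task $x$ under consideration has a descendant with label at most $t_x/s+\eta$, and has $a(x)\ge t_x/s-\eta-1$. It is therefore confined.

Every confined task $x$ is processed within $[a(x)s,(a(x)+3\eta+1)s]$, an interval of length at most $4\eta s$. So the fingerprint is not overloaded. Since the placement is typical, the confined tasks have total size at most $2^{-3\kappa}NT$. There are at most $2\Lambda^2$ pairs $(s,\ell)$. ∎

Define $\kappa(v)$ as the least class $\kappa<\kappa_{\max}$ such that $v$ is not $(T,\kappa)$-pinned for any $T$ with $2^{g(v)}\le T\le\Lambda2^{g(v)}$. If there is no such class, put $\kappa(v)=\kappa_{\max}$.

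**Lemma 4.4.** *These groups and classes form a 2-plan.*

*Proof.* Only (1) remains to be checked. Fix $g$. Tasks of class $\kappa_0$ contribute at most $2^g$.

A task of group at most $g$ and class $2\kappa>\kappa_0$ is $(T,\kappa)$-pinned for some $T\le\Lambda2^g$. These values of $T$ sum to at most $2\Lambda2^g$. By Lemma 4.3, such tasks contribute at most
$$\sum_{\kappa}\frac{2\Lambda^22^{-3\kappa}N\cdot2\Lambda2^g}{N2^{-2\kappa}}\le8\Lambda^32^{-\kappa_0}2^g\le2^g.\qquad∎$$

It remains to bound $\lambda_v$. Fix $v$, put $T=2^{g(v)}$, and use the pins for this $T$. Call an ancestor $x$ of $v$ *regular* if
$$s_x\ge T/n,\qquad2^{g(x)}\ge T/\Lambda,\qquad\kappa(x)<\kappa_{\max}.$$
A regular task $x$ is not $(T,\kappa(x))$-pinned. The number $\sigma_x=s_x/\kappa(x)$ is a scale, and $x\in V_{\sigma_x}$.

Let $P$ be a chain ending at $v$. For a regular $x\in P$, let $x^+$ be the next regular task on $P$ with the same scale, or $v$ if there is none. Call $x$ an *$\ell$-jump* if $\ell\ge64\kappa(x)$ and $x\notin\mathrm{List}_{\sigma_x,\ell}(x^+)$.

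The next lemma bounds the jumps of all scales together. Treating the scales separately would lose a factor $\log n$.

**Lemma 4.5.** *For every chain $P$ ending at $v$ and every level $\ell$, the $\ell$-jumps satisfy $\sum_x\sigma_x\le704\,T/\ell$.*

*Proof.* Put $h=\ell/64$, and let $I_x=[t_x,t_{x^+}]$ for each jump $x$. Intervals $I_x$ of the same scale have disjoint interiors.

Each jump $x$ violates (R) or (L) at level $\ell$. Put $J_x=[t_x,t_x+h\sigma_x]$ if it violates (R), and $J_x=[t_x-h\sigma_x,t_x]$ otherwise. We claim that
$$\sum_{\text{jumps }y:\ I_y\subseteq J_x}\sigma_y<\sigma_x. \tag{5}$$

Completion times increase strictly along $P$. If $x$ violates (R), then $I_y\subseteq J_x$ implies $x\preceq y$, so the forward pin given by Observation 4.2(3) for $y$ and $y^+$ is counted in (R). Otherwise, $I_y\subseteq J_x$ implies $y^+\preceq x$, so the backward pin is counted in (L). In either case, distinct jumps give distinct pins, because these pins have different scales or lie in disjoint half-open intervals. This proves (5).

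We draw two consequences.

- Each $J_x$ lies in $[0,T]$. If $x$ violates (R), then (5) gives $I_x\not\subseteq J_x$, so $t_x+h\sigma_x<t_{x^+}\le T$. If $x$ violates (L), then $t_x>h\sigma_x$.
- An interval of length $h\sigma$ contains $t_y$ for at most two jumps $y$ of scale $\sigma$. If there were three, $y_1\prec y_2\prec y_3$, then $J_{y_2}$ would contain $I_{y_1}$ or $I_{y_2}$, contrary to (5).

Now apply the Vitali covering argument. Scan the jumps in order of nonincreasing scale. Select $x$ if $J_x$ is disjoint from all intervals selected so far. The selected jumps satisfy $\sum h\sigma_x\le T$. Charge every jump $y$ to a selected $x$ with $\sigma_x\ge\sigma_y$ and $J_x\cap J_y\ne\emptyset$. Then $t_y$ is within distance $h\sigma_y$ of $J_x$.

Fix a selected $x$ and a scale $\sigma\le\sigma_x$. Among the jumps of scale $\sigma$ charged to $x$, at most four have $t_y\notin J_x$. At most one has $t_y\in J_x$ and $t_{y^+}\notin J_x$. All the others, over all scales, are counted in (5). The scales charged to $x$ thus sum to at most $5\cdot2\sigma_x+\sigma_x=11\sigma_x$. The total is at most $11T/h$. ∎

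**Lemma 4.6.** $\lambda_v=O(\kappa_0)\,2^{g(v)}$.

*Proof.* Every chain ending at $v$ has total size at most $T$. We first bound the expected maximum contribution of the tasks that are not regular.

- Since $\mathbb E\xi_u=1$, task $v$ contributes at most $T$. So do all tasks of size below $T/n$ together.
- Tasks with $2^{g(x)}<T/\Lambda$ have total size at most $T/\Lambda$ on any chain. Since $\mathbb E\max_u\xi_u\le\Lambda+1$, they contribute at most $2T$.
- For class $\kappa_{\max}$, use $\xi_u/\kappa_{\max}\le8+(\xi_u-\log N)_+$. The first term contributes at most $8T$. The second has expectation at most $2/N$, so summing it over all of $U_T$ contributes at most $2T$.

We turn to the regular tasks. For $x\in\mathrm{Anc}_\sigma(y)$, let $\ell_\sigma(x,y)$ be the least level $\ell$ with $x\in\mathrm{List}_{\sigma,\ell}(y)$. By Observation 4.2(2), this level exists and
$$\sum_{x\in\mathrm{Anc}_\sigma(y)}2^{-2\ell_\sigma(x,y)}\le\sum_\ell2^{1-\ell}\le\frac14. \tag{6}$$
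Let $X_\sigma$ be the maximum of
$$\sum_{a=1}^r\big(\xi_{x_a}-4\ell_\sigma(x_a,x_{a+1})\big)$$
over all $r\ge0$ and all $x_1\prec\dots\prec x_r\prec x_{r+1}=v$ with $x_1,\dots,x_r\in V_\sigma$.

We have $\mathbb E2^{\xi_u/2}<2$. Replacing the maximum by a sum and applying (6) repeatedly gives
$$\mathbb E2^{X_\sigma/2}\le\sum_{r\ge0}(2/4)^r=2 .$$
By Jensen's inequality, $\mathbb EX_\sigma\le2$.

For a chain $P$ ending at $v$, write $\ell(x)=\ell_{\sigma_x}(x,x^+)$. Then
$$\sum_{x\in P\text{ regular}}\sigma_x\xi_x\le\sum_\sigma\sigma X_\sigma+4\sum_{x\in P\text{ regular}}\sigma_x\ell(x).$$
The first sum on the right does not depend on $P$ and has expectation at most $4T$.

In the second sum, tasks with $\ell(x)\le64\kappa(x)$ contribute at most $64T$. Every other task is an $\ell$-jump for $\ell=\ell(x)/2$. By Lemma 4.5, each of the at most $\kappa_0$ levels contributes at most $1408T$. ∎

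**Theorem 4.7.** *Under a $\phi$-smooth placement, $\Phi^*=O(\kappa_0)\,OPT$ with probability at least $1-1/n$.*

*Proof.* By Lemma 4.1, the placement is typical with this probability. Apply the construction to the schedule of Lemma 2.2. Lemmas 4.4 and 4.6 give a 2-plan of cost $O(\kappa_0)\sum_vw_v2^{g(v)}$, and $\sum_vw_v2^{g(v)}\le10\,OPT$. ∎

**Theorem 4.8.** *There is a randomized polynomial-time algorithm for flow-level scheduling with release times and arbitrary precedence constraints such that, for every template and every $\phi$-smooth placement, both $\mathbb E[ALG/OPT]$ and $\mathbb E[ALG]/\mathbb E[OPT]$ are*
$$O\big(\phi\log^3(\phi\log n)\big).$$
*For uniform placement, both are $O((\log\log n)^3)$.*

*Proof.* Observation 2.1 gives $ALG\le(n+1)OPT$ for every placement. By Theorems 3.6 and 4.7,
$$\mathbb E\Big[\frac{ALG}{OPT}\Big]\le O(\kappa_0)\frac{\mathbb E[ALG]}{\Phi^*}+\frac{n+1}n=O(\phi\kappa_0^3).$$
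Theorem 4.7 also gives $\mathbb E[OPT]=\Omega(\Phi^*/\kappa_0)$, which yields the second bound. ∎

## 5 Coflow-level Scheduling and Multi-stage Jobs

**Theorem 5.1.** *Under a $\phi$-smooth placement, coflow-level scheduling admits a randomized polynomial-time algorithm with expected ratio $O(m\phi\log^3(\phi\log n))$.*

*Proof.* Windows that are $\Gamma$-light for $m$ cores are $m\Gamma$-light for one core. Run Algorithm 2 on a single core. This gives a coflow-level schedule and multiplies the bound of Theorem 3.6 by $m$. The schedule of Observation 2.1 also uses one core. The coflow-level optimum is at least $OPT$, so the proof of Theorem 4.8 applies. ∎

A multi-stage job is a weighted set of coflows that completes when its last coflow does.

**Theorem 5.2.** *Under a $\phi$-smooth placement, the bounds of Theorem 4.8 hold for flow-level scheduling of multi-stage jobs, both for total weighted job completion time and for makespan.*

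*Proof.* Give the original coflows weight 0. For each job, add a coflow with no flows that follows all coflows of the job and carries its weight. For makespan, use one job containing all coflows. ∎

## 6 Limits under Uniform Placement

In this section $m=1$ and $\phi=1$. A *$(B,\gamma,s)$-path* is a sequence of $B$ coflows, each preceding the next. Each coflow has $\gamma$ flows of size $s$, no two of which share an endpoint.

**Lemma 6.1.** *There is an absolute constant $c$ with the following property. Let $q\ge2$ be an integer, $\gamma\ge q^{cq}$ and $N=\nu\gamma$. Given $\nu$ disjoint $(B,\gamma,s)$-paths, with probability at least $1-e^{-\nu B}$ no set of at least $\nu/2$ of them can be transmitted within an interval of length $qBs$.*

*Proof.* Rescale so that $s=1$ and the interval is $[0,qB]$. Describe a schedule by the set of paths it transmits and the completion times of their coflows, rounded down. These times are nondecreasing along each path, so there are at most $2^{(q+2)\nu B}$ descriptions.

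Fix a description. On each chosen path, at least half of the coflows have rounded completion time at most $2q$ more than that of the previous coflow (taken as 0 for the first). Thus at least $NB/4$ flows are restricted to windows $[a,a+2q+1]$ with $a\in\{0,\dots,qB\}$.

From these flows, form $B$ disjoint batches of $\lfloor N/(16q)\rfloor$ flows, each batch with a common window. Feasibility requires that no server hold $2q+2$ senders of one batch. By Lemma 2.3, this has probability at most $\exp(-\nu B\gamma\,q^{-O(q)})$. For large $c$, a union bound over the descriptions proves the lemma. ∎

For unit flows on one core with zero release times, the flow-level linear program of [5, 6] minimizes $\sum_kw_kC_k$ subject to the following constraints:

- $C_k\ge C_f\ge1$ for each flow $f$ of coflow $k$;
- $C_f\ge C_{k'}+1$ whenever $k'$ precedes the coflow of $f$;
- $\sum_{f\in S}C_f\ge(|S|^2+|S|)/2$ for each set $S$ of flows at a common port.

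**Theorem 6.2.** *There are templates with $n=N^{O(1)}$ for which, under uniform placement and with probability $1-o(1)$, $OPT$ exceeds the value of this program by a factor $\Omega(\log N/\log\log N)$.*

*Proof.* Take $\nu$ paths with $\nu=\gamma=B=\sqrt N$ and $s=1$. The last coflow of each path has weight 1, and the others have weight 0.

By a Chernoff bound, with probability $1-o(1)$ every port has at most $2B$ flows. Assigning the value $2B+b$ to the $b$-th coflow of each path and to its flows is then feasible and costs $3B\nu$. Lemma 6.1 applies with $q=\Omega(\log N/\log\log N)$ and gives $OPT\ge qB\nu/2$. ∎

We use the hypothesis of Bazzi and Norouzi-Fard [2] as stated in [8, Hypothesis 11]. Jansen and Ohnesorge [14] recently proved NP-hardness for a related property of layered graphs, but we do not rely on their result.

**Hypothesis.** For all $\epsilon,\delta>0$ and integers $L,Q$, it is NP-hard to distinguish the following cases for a graph with layers $V_1,\dots,V_L$ of $\nu$ vertices each and edges between consecutive layers.

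- **Yes.** Each $V_i$ has a partition into parts $V_{i,0},\dots,V_{i,Q-1}$ of size at least $(1-\epsilon)\nu/Q$, with no edge between $V_{i,j}$ and $V_{i+1,j'}$ for $j>j'$.
- **No.** Any two sets of at least $\delta\nu$ vertices in consecutive layers are joined by an edge.

**Theorem 6.3.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no randomized polynomial-time algorithm has $\mathbb E[ALG/OPT]=O(1)$ for all templates, even with one core, uniform placement and the makespan objective.*

*Proof.* Fix a large constant $q$ and an integer $\gamma\ge q^{cq}$. Take $L=Q=4\gamma$, $\epsilon=1/Q$ and $\delta=1/4$. We may assume that $\nu$ is large. Put $N=\nu\gamma$ and $H=N^{Q+3}$.

Replace each vertex of $V_i$ by an $(H/N^i,\gamma,N^i)$-path. For each edge, the path in the earlier layer precedes the path in the later layer. The template has polynomial size.

*No case.* Consider any schedule. Let $\alpha_i$ be the $\lceil\nu/4\rceil$-th smallest start time of a path of layer $i$, and let $\beta_i$ be the $\lceil\nu/4\rceil$-th largest completion time. An edge joins the last paths to finish in layer $i$ to the first paths to start in layer $i+1$, so $\beta_i\le\alpha_{i+1}$.

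At least $\nu/2$ paths of layer $i$ run within $[\alpha_i,\beta_i]$. By Lemma 6.1, with probability $1-o(1)$ every schedule has $\beta_i-\alpha_i>qH$ for all $i$. Hence $OPT\ge qQH$.

*Yes case.* Each part has at most $2\nu/Q$ paths. Run $V_{i,j}$ in phase $i+j$. This respects the precedence constraints and uses fewer than $2Q$ phases. Each phase has at most one part from each layer.

We build windows separately for each part. Let its flow size be $s$, put $B=H/s\ge N^3$, and use rounds of length $s$. A path reveals its first coflow at time 0, and each later coflow when the previous one has finished. The flows of a revealed coflow are booked one at a time, each in the earliest remaining round in which this part has booked neither of its ports. The window of a coflow runs from its revelation to the end of its last booked round.

At most $2N/Q$ flows of the part are outstanding at any time. The delay of a flow, in rounds, is at most the number of outstanding flows that share a port with it. This number has conditional expectation at most $4/Q$. A coflow therefore takes at most $1+4\gamma/Q=2$ rounds in conditional expectation, and never more than $N$ rounds. By Azuma's inequality, all paths finish within $3B$ rounds, that is, by time $3H$, with probability $1-e^{-\Omega(N)}$.

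A part reveals at most $2N/Q$ flows per round. By a Chernoff bound and a union bound, with probability $1-o(1)$ no part reveals more than $4N/Q$ flows at one port in any block of $N$ rounds.

Now fix a phase, a port and an interval $I$, and consider the coflows whose windows lie in $I$.

- A part with $s>|I|$ contributes no data.
- At most one part has $|I|/N<s\le|I|$, and it contributes at most $|I|$.
- For each other part, $I$ meets at most $3|I|/(Ns)$ blocks, so the part contributes at most $12|I|/Q$.

The windows of a phase are thus 13-light. By Lemma 3.2, a phase takes time at most $468H$. Hence $OPT\le1000\,QH$ with probability $1-o(1)$.

An algorithm with expected ratio $\alpha$ has $ALG\le4\alpha\,OPT$ with probability at least $3/4$. For $q>4000\alpha$, drawing a placement and running this algorithm distinguishes the two cases with probability at least $2/3$. ∎

## 7 Concluding Remarks

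Under independent uniform placement, flow-level scheduling with arbitrary precedence constraints admits expected ratio $O((\log\log n)^3)$, with no monotonicity assumption on workloads or weights. Port loads and critical paths do not determine the optimum to this accuracy. The quantity $\Phi^*$ does, because it accounts for random delays along chains and for the limited number of tasks that can be protected from them.

The constants are large, so the result is asymptotic, and it does not analyze the primal-dual algorithm of [6]. Three questions remain open. The first is the true growth rate between the conditional superconstant lower bound and $(\log\log n)^3$. The second is whether the factor $m$ can be removed for coflow-level scheduling. The third is whether the guarantee extends to correlated placements, such as those in which the receivers of one stage are the senders of the next.

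## References

[1] S. Ahmadi, S. Khuller, M. Purohit, S. Yang. On scheduling coflows. *Algorithmica* 82, 2020.

[2] A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *ESA*, 2015.

[3] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[4] S. Chakrabarti. Random allocation of jobs with weights and precedence. *Theoret. Comput. Sci.* 162, 1996.

[5] C.-Y. Chen. Scheduling coflows with precedence constraints for minimizing the total weighted completion time in identical parallel networks. arXiv:2205.02474.

[6] C.-Y. Chen. Efficient approximation algorithms for scheduling coflows with precedence constraints in identical parallel networks to minimize weighted completion time. arXiv:2307.04107.

[7] M. Chowdhury, I. Stoica. Coflow: a networking abstraction for cluster applications. *HotNets*, 2012.

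[8] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, Y. Zhang. On the hardness of scheduling with non-uniform communication delays. *SODA*, 2022. arXiv:2105.00111.

[9] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13, 1998.

[10] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45, 1966.

[11] V. Guruswami, X. Ren, S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590.

[12] L. A. Hall, A. S. Schulz, D. B. Shmoys, J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Math. Oper. Res.* 22, 1997.

[13] X. S. Huang, Y. Xia, T. S. E. Ng. Weaver: efficient coflow scheduling in heterogeneous parallel networks. *IPDPS*, 2020.

[14] K. Jansen, F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

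[15] R. M. Karp, Y. Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *J. ACM* 40, 1993.

[16] D. J. Kleitman, K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[17] R. Lepère, D. Trystram, G. J. Woeginger. Approximation algorithms for scheduling malleable tasks under precedence constraints. *Int. J. Found. Comput. Sci.* 13, 2002.

[18] Z. Qiu, C. Stein, Y. Zhong. Minimizing the total weighted completion time of coflows in datacenter networks. *SPAA*, 2015.

[19] L. Rohwedder, L. Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. *ICALP*, 2025.

[20] M. Shafiee, J. Ghaderi. An improved bound for minimizing the total weighted completion time of coflows in datacenters. *IEEE/ACM Trans. Netw.* 26, 2018.

[21] M. Shafiee, J. Ghaderi. Scheduling coflows with dependency graph. arXiv:2012.11702.

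[22] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[23] B. Tian, C. Tian, H. Dai, B. Wang. Scheduling coflows of multi-stage jobs to minimize the total weighted job completion time. *INFOCOM*, 2018.
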